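\documentclass[11pt,letterpaper]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\setlist{nosep,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\cT}{\mathcal T}
\newcommand{\cF}{\mathcal F}
\newcommand{\cR}{\mathcal R}
\newcommand{\cL}{\mathcal L}
\newcommand{\Wout}{W_{\rm out}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}
\title{The Threshold for Sequential Protected Evolution in Transformers}
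\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A change that preserves a network's outputs may be impossible to carry out one layer at a time. We determine when it is possible in causal Transformers with softmax attention, rotary positions, RMS normalization and SwiGLU layers. Suppose that $m$ interior output projections have $P$ writable coefficients each, that $N$ output coordinates must stay exactly fixed, and that each stage changes at most $s$ projections. For every finite set of prompts and almost all weights, no motion is possible if $N\ge sP$. If $N<sP$, the stages reach every nearby protected state, at the same infimal peak cost as a synchronous write. There is one exception. When the whole next-token distribution is protected and $s=1$, the hidden states are conserved, and the nearby reachable states are exactly the null-space edits.

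In particular, one spare coefficient per layer suffices. At $N=P-1$ the linear theory allows $m$ directions, whereas the reachable set has dimension $(m-1)P+1$. Under a protection tolerance $\tau$, the number of stages needed for a nearby target is either bounded or of order $1/\tau$. For sufficiently wide layers, synchronous protected paths of any length can be serialized. The main proof applies the Ax--Schanuel theorem to the neuron activations along a protected curve.
\end{abstract}

\section{Introduction}
The layers of a network may be able to make a change together that they cannot make in turn. Let $B=(B_1,\ldots,B_m)$ collect writes to $m$ weight matrices, with $P$ coefficients each, and let $p(B)\in\R^N$ be the change in the protected outputs. A synchronous executor can follow any path in the fiber $\cF=p^{-1}(0)$. An $s$-sequential executor must also stay in $\cF$, and it changes at most $s$ matrices in each stage. If $p$ is linear with surjective blocks $J_i$, the $1$-sequential and synchronous executors reach spaces of dimensions
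\begin{equation}\label{eq:linear}
 \dim\bigoplus_i\ker J_i=m(P-N),\qquad \dim\ker[J_1\ \cdots\ J_m]=mP-N .
\end{equation}

Wang \cite[Theorem~3.4 and Proposition~3.7]{wang} identified this sequential obstruction and described the cooperative responses that it excludes. The same paper constructs nonlinear charts in which the obstruction persists, and others in which it can be bypassed by travelling to a singular gate \cite[Theorems~3.5 and~4.12]{wang}. It also realizes protected writes in a Transformer, without determining which behavior occurs there. The answer matters for continual learning and model editing, where each layer is often updated in the null space of its own stored inputs \cite{gpm,nscl,alphaedit}. It determines how much of a network's remaining capacity any layerwise method can use, and when that capacity runs out.

We answer the question for every finite set of prompts and almost all weights. Let $\cR_s(\beta)$ be the set reached by $s$-sequential protected paths with peak squared cost below $\beta$. For all small $\beta$, Theorem~\ref{thm:main} gives
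\begin{equation}\label{eq:intro}
 \cR_s(\beta)=
 \begin{cases}
 \{0\},& N\ge sP,\\
 \cF\cap\{\|B\|^2<\beta\},& N<sP,
 \end{cases}
\end{equation}
apart from the last row of Table~\ref{tab:main}. The fiber has dimension $mP-N$. Thus at $s=1$, adding one protected number can reduce the reachable dimension from $(m-1)P+1$ to zero.

\begin{table}[ht]
\centering\small
\caption{Nearby states reachable when each stage changes at most $s$ matrices. A partial contract fixes fewer coordinates per position than both the residual width and the write rank. A complete contract fixes the next-token distribution at every position of the protected contexts.}\label{tab:main}
\begin{tabularx}{\linewidth}{@{}lXll@{}}\toprule
Contract & Regime & Reachable set & Dimension\\\midrule
Either & $N\ge sP$ & The initial state & $0$\\
Partial & $N<sP$ & The whole fiber & $mP-N$\\
Complete & $N<sP$ and $s\ge2$ & The whole fiber & $mP-N$\\
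Complete & $N<P$ and $s=1$ & Null-space edits & $m(P-N)$\\\bottomrule
\end{tabularx}
\end{table}

\paragraph{From reachability to execution cost.}
Below the threshold of a partial contract, the joint response Gram of \cite{wang} gives the leading peak cost even when the matrices never move together (Corollary~\ref{cor:reserve}). When exact execution is impossible, a tolerance $\tau$ permits execution in $\Theta(1/\tau)$ stages (Corollary~\ref{cor:tolerance}). If the MLP width exceeds the number of positions plus the residual width, Theorem~\ref{thm:global} serializes paths with no restriction on the budget.

\paragraph{Mathematical connections.}
Orthogonal gradient descent follows the tangent space of the joint fiber \cite{ogd}. Bayram, Belabbas and Ba\c{s}ar \cite{twf} study that fiber for neural ODEs under controllability and transversality hypotheses. Connectivity theorems for wide or dropout-stable networks build low-loss paths through spare neurons \cite{nguyen,kuditipudi}. Near the threshold in \eqref{eq:intro} there is no spare neuron, and a stage can have a single degree of freedom.

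Madden and Thrampoulidis \cite{mt} compute generic Jacobian ranks for two-layer networks. Madden, Fox and Thrampoulidis \cite{mft} determine the interpolation capacity of a one-layer Transformer up to a constant, and we borrow their idea of separating contexts by attention. Our argument also yields the exact generic rank for each set of writable matrices, but ranks alone give only \eqref{eq:linear}.

Lie brackets have been used for interpolation by deep networks \cite{clt} and for conservation laws of training \cite{mgp,yiyou}. As in \cite{yiyou}, we verify a bracket condition at one special weight and extend it by analyticity. Alternating moves on a level set are also analogous to the Segre sets of CR geometry \cite{ber}. The main difficulty here is that the order of the required brackets can grow with the network. We avoid computing them. Ax's theorem \cite{ax} makes the activations along a protected curve algebraically independent, which lets us differentiate a supposed obstruction with respect to one activation at a time.

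\paragraph{Notation and cited results.}
We write $e_j$ for coordinate vectors and $\odot$ for the entrywise product. ``Almost every'' refers to Lebesgue measure. A real-analytic function on a connected open set is either identically zero or nonzero almost everywhere. We use three further results.
\begin{itemize}
\item \emph{Ax--Schanuel} \cite{ax}. If $\varphi_1,\ldots,\varphi_M\in\mathbb C[[t]]$ and the series $\varphi_i-\varphi_i(0)$ are linearly independent over $\Q$, then $\mathbb C(\varphi_1,\ldots,\varphi_M,e^{\varphi_1},\ldots,e^{\varphi_M})$ has transcendence degree at least $M+1$ over $\mathbb C$. In particular, for $\Q$-independent real numbers $\alpha_i$, the functions $\kappa,e^{\alpha_1\kappa},\ldots,e^{\alpha_M\kappa}$ are algebraically independent.
\item \emph{Chow--Rashevskii} \cite{as}. If smooth vector fields on a connected manifold and their iterated brackets span every tangent space, then any two points are joined by finitely many integral arcs of the fields, traversed in either direction.
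\item \emph{Definable dimension} \cite{wilkie,vdd}. Sets definable over the real field with exponentiation, including semialgebraic sets, are finite unions of $C^1$ cells. The values of a definable map whose fibers have dimension $e$ form a definable set, and the dimension of its preimage is its own dimension plus $e$.
\end{itemize}

\section{Causal model, contracts and executors}\label{sec:model}
\subsection{Architecture and writable sites}
We identify a position with the token string that ends there. Every string begins with a start token that occurs nowhere else in it. Write $|a|$ for length, and $b\preceq a$ when $b$ is a prefix of $a$. The model has $L$ layers, $H$ heads, residual width $d\ge2$, MLP width $n\ge d$ and vocabulary size $V$. For fixed $\epsilon>0$ put
\[
 \nu(x)=\frac{x}{\sqrt{\epsilon+x\cdot x/d}},\qquad
 \sigma(z)=\frac1{1+e^{-z}},\qquad
 \psi_{g,w}(u)=(g\cdot u)(w\cdot u)\,\sigma(g\cdot u).
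\]
The normalization $\nu$ is an odd analytic diffeomorphism onto a ball, and $D\nu$ is positive definite. Its gains are absorbed into the adjacent matrices. We call $g$ the gate of the neuron $\psi_{g,w}$.

The state $x_a\in\R^d$ starts at the embedding of the last token of $a$. Each layer consists of an attention sublayer followed by an MLP sublayer. Both act by $x_a\mapsto x_a+W\phi_a$, with their own \emph{output matrix} $W$. Put $u_a=\nu(x_a)$. In an MLP, $\phi_a=(\psi_{g_j,w_j}(u_a))_{j\le n}$. In attention, $\phi_a$ concatenates the heads. A head averages $W_Vu_b$ over $b\preceq a$, using the softmax of the scores
\[
 \langle W_Qu_a,\;O^{|a|-|b|}W_Ku_b\rangle .
\]
Heads may share keys and values. The fixed rotary matrix $O$ turns the first coordinate plane through an angle $\vartheta$ with $\vartheta/\pi$ irrational, as for the standard value $\vartheta=1$. Hence the numbers $\cos(j\vartheta)$, $j\ge0$, are distinct and nonzero. After the last layer, the logits are $z_a=\Wout\nu(x_a)$, with $\Wout$ untied from the embedding.

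Choose a set of layers among $3,\ldots,L-1$. The writable \emph{sites} are either their MLP output matrices or both of their output matrices. Number them $1,\ldots,m$ in execution order, and assume $m\ge2$. At site $i$,
\[
 W_i=W_i^0+B_i\Phi_i,\qquad B_i\in\R^{d\times r},\qquad P=dr ,
\]
where the frame $\Phi_i$ is frozen. We require $r\le n$, and also $r\le H$ if attention sites are used. For MLP sites, $r=n$ makes the whole matrix writable whenever $\Phi_i$ is invertible. The acquisition channel in \cite[Section~13]{wang} uses both sites of one layer with $r=4$. The \emph{feature} of site $i$ at position $a$ is $f_a^i=\Phi_i\phi_a\in\R^r$.

A \emph{parent} is a choice of all weights and frames, with $B=0$. Every state is a real-analytic function of the parent and $B$. The squared cost is $\|B\|^2=\sum_i\|B_i\|^2$, for any Euclidean norms on the sites.

\subsection{Protection and sequential paths}
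\begin{definition}[Partial and complete contracts]\label{def:contract}
Let $\cT$ be a set of $T\ge1$ positions and $\overline\cT$ its closure under prefixes.

A \emph{partial contract} specifies analytic readouts $R_a:\R^V\to\R^{k_a}$ for $a\in\cT$, with $DR_a(0)$ onto and $1\le k_a<\min\{d,r\}$. Put
\[
 p(B)=\big(R_a(z_a(B))-R_a(z_a(0))\big)_{a\in\cT},\qquad N=\sum_a k_a .
\]
A \emph{complete contract} has $\cT=\overline\cT$ and $V>d$. Here $p(B)$ is the change in the final states $(x_a)_{a\in\cT}$, and $N=Td$.
\end{definition}
Token margins, log-probabilities of reference tokens and the projected logits of \cite[Section~11.2]{wang} give partial contracts. If $V>d$, almost every $\Wout$ is injective modulo constant logit shifts. A complete contract is then equivalent to preserving all the next-token distributions.

\begin{definition}[Sequential execution]
A continuous path $B(t)$ is \emph{$s$-sequential} if its time interval splits into finitely many stages, during each of which at most $s$ sites vary. It is \emph{protected} if it lies in $\cF=p^{-1}(0)$. Its \emph{peak cost} is $\max_t\|B(t)\|^2$. Let $\cR_s(\beta)$ be the set of endpoints of protected $s$-sequential paths from $0$ with peak cost below $\beta$, and put $\cF(\beta)=\cF\cap\{\|B\|^2<\beta\}$.
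\end{definition}

For a set $S$ of sites, let $J_S(B)$ be the derivative of $p$ in those sites. Vectors on $S$ are extended by zero. In standard coordinates define
\begin{equation}\label{eq:projector}
 \Pi_S=\det(J_SJ_S^\top)I-J_S^\top\operatorname{adj}(J_SJ_S^\top)J_S .
\end{equation}
Then $J_S\Pi_S=0$. Where $J_S$ is onto, $\Pi_S$ is a positive multiple of the projector onto $\ker J_S$. For constant $Y$, the analytic vector field $B\mapsto\Pi_S(B)Y$ preserves $p$ and moves only the sites in $S$. Let $\cL_s(B)$ be the span at $B$ of these fields with $|S|=s$ and all their iterated brackets. Thus $\cL_s(B)\subseteq\ker Dp(B)$. The next three sections establish equality at almost every parent in the regimes of the two middle rows of Table~\ref{tab:main}.

\section{Algebraic independence of states and features}\label{sec:features}
Call a family of vectors \emph{separated} if its members are nonzero and no two are equal or opposite. The normalization $\nu$ preserves this property.

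\begin{lemma}[Independence of neuron values and derivatives]\label{lem:linear}
Let $(u_b)$ be a finite separated family in $\R^d$ and fix an index $a$. If
\[
 \sum_b c_b\psi_{g,w}(u_b)+D\psi_{g,w}(u_a)v=0\qquad\text{for all }g,w,
\]
then every $c_b=0$ and $v=0$.
\end{lemma}
\begin{proof}
For a dense set of $g$, the numbers $\alpha_b=g\cdot u_b$ have distinct nonzero absolute values. Apply the identity to the pair $(\kappa g,\kappa g)$ and expand in $\kappa$. Since $z^2\sigma(z)$ is not a polynomial,
\[
 \sum_b c_b\alpha_b^j+j(g\cdot v)\alpha_a^{j-1}=0
\]
for infinitely many $j$. The sequences $|\alpha_b|^j$ and $j|\alpha_a|^j$ have pairwise different orders of growth. Hence all $c_b$ vanish, and $g\cdot v=0$ for a dense set of $g$.
\end{proof}

\begin{lemma}[Independent states after two layers]\label{lem:states}
For almost all weights of the embedding and the first attention sublayer, the states $(x_a)_{a\in\overline\cT}$ after that sublayer are separated. For some weights, the coordinates $u_{aj}$ of the normalized states after layer $2$ are algebraically independent over $\Q(\cos\vartheta)$.
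\end{lemma}
\begin{proof}
By analyticity, each separation condition needs only one example. Equal nonzero embeddings and a zero output matrix give $x_a+x_b\ne0$, including for $a=b$.

Let $a\ne b$. If $|a|\ne|b|$, mark the start token. Otherwise mark a token of $a$ at a place where the strings differ. Embed the marked token as $e_1+e_2$ and all others as $e_1-e_2$. One head can then have the indicator of the marked token as a value coordinate. With constant queries and keys, its score at offset $j$ is $\kappa\cos(j\vartheta)$. For unequal lengths, $\kappa=0$ gives the distinct outputs $1/|a|$ and $1/|b|$. For equal lengths the softmax denominators agree, while the numerators sum $e^{\kappa\cos(j\vartheta)}$ over different sets of offsets. They therefore differ for some $\kappa$. In both cases some output matrix gives $x_a\ne x_b$.

Fix separated states. Use one neuron of the first MLP, with output column $c$, and set the second attention output matrix to zero. The second MLP receives $u'_a=\nu(x_a+c\,\psi_{g,w}(u_a))$. For a nonzero integer vector $q$, the derivative of $\sum_aq_au'_a$ at $c=0$ is $\sum_aq_a\psi_{g,w}(u_a)D\nu(x_a)$. By Lemma~\ref{lem:linear} it is not identically zero. Since there are countably many $q$, we can make the vectors $u'_a$ independent over $\Q$.

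Next choose $g_1,\ldots,g_d$ so that the numbers $\alpha_{aj}=g_j\cdot u'_a$ are independent over $\Q$. This excludes countably many hyperplanes. With neurons $(\kappa g_j,g_j/\kappa)$ and output matrix $[I_d\ 0]$, the second MLP adds $\alpha_{aj}^2\sigma(\kappa\alpha_{aj})$ to coordinate $j$ at position $a$. The resulting state coordinates are algebraically independent functions of $\kappa>0$.

Finally, let $F$ be a nonzero polynomial in the normalized states. Its zero set in the unnormalized states is semialgebraic with empty interior, so it lies in a proper algebraic set. Our states avoid that set for almost every $\kappa$. There are only countably many $F$ over $\Q(\cos\vartheta)$.
\end{proof}

\begin{definition}[Test parent]
Fix the embedding and the first two layers as in the second assertion of Lemma~\ref{lem:states}. Write $x_a,u_a$ for the resulting states and $A_a=D\nu(x_a)$. In a \emph{test parent}, every later output matrix is zero, except possibly that of the last MLP. The frame of each MLP site selects its first $r$ neurons.
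\end{definition}
At a test parent all sites receive the same states $x_a$. Stack their features into the \emph{feature table}, the $mr\times T$ matrix with columns $(f_a^1,\ldots,f_a^m)$ for $a\in\cT$. Write $f_a^S$ for the part of a column that belongs to the sites in $S$.

\begin{lemma}[Freedom of the feature table]\label{lem:table}
Given countably many nonzero polynomials in the entries of the table, the internal weights and frames of the sites of a test parent can be chosen so that none vanishes.
\end{lemma}
\begin{proof}
It suffices to give an analytic family in which the entries are algebraically independent. Different rows will use different parameters, so we treat one row.

At an MLP site, the neuron $(\kappa e_1,e_1/\kappa)$ gives the entries $u_{a1}^2\sigma(\kappa u_{a1})$. These are algebraically independent functions of $\kappa>0$.

At an attention site, give every head the key $u_{b2}e_1$ and the value $u_{b1}e_1$. Use a separate head for each row, with query $\kappa u_{a1}e_1$, and let the frame read $\eta$ times its first coordinate. The entries are
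\[
 \eta\,\frac{\sum_{b\preceq a}u_{b1}e^{\kappa\alpha_{ab}}}{\sum_{b\preceq a}e^{\kappa\alpha_{ab}}},
 \qquad \alpha_{ab}=u_{a1}u_{b2}\cos\big((|a|-|b|)\vartheta\big).
\]
The $\alpha_{ab}$ are independent over $\Q$. For $|a|\ge2$ the fractions are nonconstant rational functions of disjoint sets of independent exponentials. There is only one string of length one, and its entry is $\eta u_{a1}$. The entries are therefore algebraically independent functions of $(\kappa,\eta)$.
\end{proof}

\section{Protected Jacobians at a test parent}\label{sec:jacobians}
At a test parent and $B=0$, no attention acts after the sites. Hence
\begin{equation}\label{eq:J}
 J_SY=(\delta_aYf_a^S)_{a\in\cT},\qquad Y\in\R^{d\times|S|r},
\end{equation}
where $\delta_a$ is the derivative of the protected quantity at $a$ with respect to the state entering the last MLP. For partial contracts we first study a model in which each $\delta_a$ contains a free diagonal factor. We then recover that freedom from the last MLP.

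\begin{lemma}[Generic kernels under diagonal scaling]\label{lem:incidence}
Let $f_a\in\R^\ell$, $a\in\cT$, be the columns of a matrix with no zero minor. Let $\rho_a\in\R^{k_a\times d}$ have no zero maximal minor, where $1\le k_a<d$. For $c=(c_a)\in\R^{Td}$ put
\[
 \delta_a=\rho_a\diag(c_a)A_a,\qquad JY=(\delta_aYf_a)_a,\qquad N=\sum_ak_a .
\]
Then $\rank J=\min\{N,d\ell\}$ for almost every $c$.

Suppose also that $N<d\ell$. Fix a nonzero linear map $\Lambda$ on $\R^{d\times\ell}$ and a set $I$ of more than $\max_ak_a$ columns. For almost every $c$, some $Y\in\ker J$ has $\Lambda Y\ne0$ and has every $\delta_aY_I$ onto.
\end{lemma}
\begin{proof}
Let $\mathcal I$ be the semialgebraic set of pairs $(Y,c)$ such that $Y\ne0$, $JY=0$ and $c$ has no zero entry. Put $y_a=A_aYf_a$ and $e=d\ell+Td-N$. The equation at $a$ is $\rho_a(c_a\odot y_a)=0$. Any $k_a$ columns of $\rho_a$ are independent. So on $\mathcal I$, a nonzero $y_a$ has more than $k_a$ nonzero entries and imposes exactly $k_a$ linear conditions on $c_a$.

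Partition $\mathcal I$ according to $\cT_0=\{a:y_a=0\}$. Since $Y\ne0$, we have $|\cT_0|<\ell$, and $Y$ lies in a space of dimension $d(\ell-|\cT_0|)$. The corresponding part of $\mathcal I$ has dimension at most
\[
 d(\ell-|\cT_0|)+Td-\sum_{a\notin\cT_0}k_a=e-\sum_{a\in\cT_0}(d-k_a).
\]
Thus $\dim\mathcal I\le e$. For almost every $c$, the set $\ker J\setminus\{0\}$ is therefore empty or of dimension at most $d\ell-N$. This proves the rank formula.

Now let $N<d\ell$. The parts with $\cT_0\ne\varnothing$ have dimension below $e$. So does the part on which $\cT_0=\varnothing$ but some entry of some $y_a$ vanishes, because there $Y$ lies in a finite union of hyperplanes. On the remainder, use the coordinates $Y$ and $\zeta_a=c_a\odot y_a\in\ker\rho_a$. They range over an open subset of a linear space of dimension $e$. The condition $\Lambda Y=0$ defines a proper subspace.

The matrix $\delta_aY_I$ is a rational function of $(Y,\zeta_a)$, and we show that it is onto somewhere. Since $k_a<d$ and no maximal minor of $\rho_a$ vanishes, some $\zeta_a\in\ker\rho_a$ has no zero entry. Take $Y$ supported on $I$ with $A_aYf_a=\zeta_a$, so that $c_a=(1,\ldots,1)$. This prescribes $Y_I$ on one nonzero vector. It remains free on a complement of dimension $|I|-1\ge k_a$, so $\rho_aA_aY_I$ can be made onto.

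The pairs in $\mathcal I$ that violate the second conclusion therefore form a set of dimension below $e$. For almost every $c$ its fiber has dimension below $d\ell-N$, and cannot fill $\ker J\setminus\{0\}$.
\end{proof}

For a partial contract put $\Gamma_a(x)=R_a(\Wout\nu(x))$ and $\rho_a=D\Gamma_a(x_a)$. The linear term of $\rho_a$ at $\Wout=0$ is $DR_a(0)\Wout A_a$, which ranges over all $k_a\times d$ matrices. Each maximal minor of $\rho_a$ is therefore a nonzero analytic function of $\Wout$. Fix $\Wout$ so that none vanishes.

\begin{lemma}[Diagonal scalings supplied by the last MLP]\label{lem:last}
Let $F$ be a homogeneous polynomial in the matrices $(\delta_a)_{a\in\cT}$. If $F$ is nonzero at $(\rho_a\diag(c_a)A_a)_a$ for some $c$, then for almost all weights of the last MLP it is nonzero at the actual derivatives in \eqref{eq:J}.
\end{lemma}
\begin{proof}
Use the neurons $(\kappa e_j,e_j)$ for $j\le d$ and the output matrix $\eta\kappa^{-2}[I_d\ 0]$. Write $\sigma_{aj}=\sigma(\kappa u_{aj})$ and
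\[
 y_{aj}=u_{aj}^2\sigma_{aj},\qquad c_{aj}=u_{aj}^2\sigma_{aj}(1-\sigma_{aj}),\qquad c'_{aj}=2u_{aj}\sigma_{aj}.
\]
The chain rule gives
\[
 \delta_a=D\Gamma_a(x_a+\eta\kappa^{-1}y_a)\,\big[I+\eta\diag(c_a+\kappa^{-1}c'_a)A_a\big].
\]
The Taylor coefficient of $\eta^{\deg F}$ in $F(\delta)$ is a polynomial in $\kappa^{-1}$ and the $\sigma_{aj}$. By homogeneity, its part independent of $\kappa^{-1}$ is $F((\rho_a\diag(c_a)A_a)_a)$. This is a nonzero polynomial in the $\sigma_{aj}$. The functions $\kappa^{-1}$ and $\sigma_{aj}$ are algebraically independent, so the coefficient is a nonzero function of $\kappa$. Hence $F(\delta)$ is a nonzero analytic function of the weights.
\end{proof}

\begin{definition}[Pivoted set]
A \emph{pivoted set} is a set $Q$ of $s+1$ sites with a distinguished MLP site $\mu\in Q$, its pivot. For a partial contract we require $\mu=m$. For a complete contract we require $Q$ to contain sites both before and after $\mu$. Put $U=Q\setminus\{\mu\}$, and fix an $s$-element set $S\subset Q$ containing $\mu$.
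\end{definition}
Write $h_a=f_a^\mu$. Let $\Delta_a\in\R^{N\times d}$ be the derivative of $p$ with respect to the state at $a$ just after the pivot. At a test parent, for every $B$,
\begin{equation}\label{eq:pivot}
 J_{\{\mu\}}Z_\mu=\sum_{a\in\cT}\Delta_aZ_\mu h_a .
\end{equation}
No other positions contribute. For a partial contract no active attention follows the pivot, and for a complete contract $\cT=\overline\cT$.

\begin{proposition}[Ranks and independent velocities]\label{prop:test}
Some test parent has a feature table with no zero minor and satisfies
\begin{equation}\label{eq:rank}
 \rank J_{S'}(0)=\min\{N,|S'|P\}\qquad\text{for every set $S'$ of sites.}
\end{equation}
If $N<sP$ and a pivoted set is given, this parent can be chosen with two further properties at $B=0$.
\begin{enumerate}[(a)]
\item For some $Y\in\ker J_U$, the vectors $v_a(Y)=A_a\sum_{i\in U,\,i<\mu}Y_if_a^i$, $a\in\cT$, are independent over $\Q$.
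\item The columns of the matrices $\Delta_aZ_\mu$, for $a\in\cT$ and $Z\in\ker J_S$, span $\R^N$.
\end{enumerate}
\end{proposition}
\begin{proof}
For a nonzero integer vector $q$ put $\Lambda_qY=\sum_aq_av_a(Y)$. To prove (a) it suffices that each $\Lambda_q$ be nonzero on $\ker J_U$, since countably many proper subspaces cannot cover that kernel.

\emph{Partial contracts.} By Lemma~\ref{lem:table}, choose a table with no zero minor for which every $\Lambda_q$ is a nonzero linear map. Apply Lemma~\ref{lem:incidence} to each $S'$ for the rank, to $U$ with $\Lambda=\Lambda_q$, and to $S$ with $I$ the columns of the pivot. Each conclusion is certified by a homogeneous polynomial in $\delta$. These are a maximal minor of $J_{S'}$, an entry of $\Lambda_q\Pi_U$, and a maximal minor of $\delta_a(\Pi_SZ^0)_\mu$ for a fixed $Z^0$. Lemma~\ref{lem:last} makes all these countably many polynomials nonzero at once. Since $\Delta_a$ is $\delta_a$ placed in the rows of position $a$, this gives \eqref{eq:rank}, (a) and (b).

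\emph{Complete contracts.} Set the last output matrix to zero, so that $\delta_a=I_d$. A table with no zero minor gives $\rank J_{S'}=d\min\{T,|S'|r\}$. Now suppose $T<sr$. There is a vector $y$ orthogonal to all $f_a^S$ with a nonzero pivot coordinate. The kernel vectors $Z=e_jy^\top$, $j\le d$, prove (b).

For (a), obtain $f_a^-$ from $f_a^U$ by setting the coordinates of sites after $\mu$ to zero. Put $f_q=\sum_aq_a(A_a)_{11}f_a^-$, and recall that $(A_a)_{11}>0$. Some table makes $f_q$ and the $T$ vectors $f_a^U$ linearly independent. Indeed, choose $a$ with $q_a\ne0$, and let $f_a^U$ be the sum of one coordinate vector before the pivot and one after it. Let the other columns be distinct further coordinate vectors, which is possible because $T+1\le sr$. By Lemma~\ref{lem:table} we may impose this independence for all $q$. Then for each $q$ some $y$ is orthogonal to every $f_a^U$ but not to $f_q$. The matrix $Y=e_1y^\top$ lies in $\ker J_U$, and the first coordinate of $\Lambda_qY$ is $y\cdot f_q\ne0$.
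\end{proof}

\section{Bracket generation along a protected curve}\label{sec:brackets}
We now move the sites in $U$ along a protected curve. This turns the space of protected directions available to the pivot. The next proof shows that it turns through the pivot's entire coefficient space.

\begin{proposition}[Brackets on a pivoted set]\label{prop:brackets}
Let $N<sP$ and let $Q$ be a pivoted set. For almost every parent, $\ker J_Q(0)\subseteq\cL_s(0)$.
\end{proposition}
\begin{proof}
Let $\cL'$ be the span at $0$ of the fields $\Pi_UY^0$ and $\Pi_SZ^0$, for constant $Y^0,Z^0$, and of their iterated brackets. Then $\cL'\subseteq\ker J_Q(0)$. It suffices to find one parent at which $J_Q(0)$ is onto and equality holds. Finitely many brackets then have a nonzero minor of order $(s+1)P-N$, and that minor is analytic in the parent. We start from Proposition~\ref{prop:test} and perturb only the gates $g_1,\ldots,g_r$ of the pivot.

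\emph{A curve independent of the gates.} Take $Y$ from Proposition~\ref{prop:test}(a). Let $\gamma(t)$ be the analytic integral curve of $X=\Pi_UY$ through $0$. The pivot's output matrix is zero along $\gamma$. Consequently none of the following depends on its gates: the curve $\gamma$, the normalized inputs $u_a(t)$ of the pivot, the matrices $\Delta_a(t)$, and the Jacobians $J_{\{i\}}(\gamma(t))$ for $i\ne\mu$.

Let $\K$ be the field of meromorphic germs at $t=0$ generated over $\mathbb C$ by all their entries. It has finite transcendence degree $e$. The velocities $\dot u_a(0)$ equal $v_a(Y)$ up to a common positive factor, so they are independent over $\Q$.

\emph{Choice of gates.} The ranks \eqref{eq:rank}, property (b) and the conditions $h_{aj}(0)\ne0$ persist on a neighborhood of the original gates. In that neighborhood choose $e+1$ tuples $(g_j^{(l)})_{j\le r}$ such that the $(e+1)rT$ numbers $g_j^{(l)}\cdot\dot u_a(0)$ are independent over $\Q$. This excludes countably many hyperplanes.

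The germs $g_j^{(l)}\cdot u_a(t)$ lie in $\K$. By Ax's theorem, adjoining their exponentials to $\K$ gives transcendence degree at least $(e+1)rT+1$ over $\mathbb C$. If the $rT$ exponentials of every tuple were algebraically dependent over $\K$, that degree would be at most
\[
 e+(e+1)(rT-1)=(e+1)rT-1 .
\]
So some tuple has algebraically independent exponentials, and we use it as the gates. Along $\gamma$,
\[
 h_{aj}=\frac{(g_j\cdot u_a)(w_j\cdot u_a)}{1+e^{-g_j\cdot u_a}},
\]
and the numerator is a nonzero element of $\K$. Thus the germs $h_{aj}$ are algebraically independent over $\K$. In particular, the field $\K(h)$ has derivations $\partial/\partial h_{aj}$ that vanish on $\K$.

\emph{A missing direction gives a constant covector.} Suppose that a real covector $\xi$ annihilates the pivot components of all vectors in $\cL'$. Let $Z=\Pi_SZ^0$. Since $X$ has no pivot component,
\[
 (\operatorname{ad}_X^lZ)_\mu(0)=\frac{d^l}{dt^l}Z_\mu(\gamma(t))\Big|_{t=0}\qquad(l\ge0).
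\]
By analyticity, $\xi$ annihilates $Z_\mu(\gamma(t))$ for all small $t$. Extend $\xi$ by zero to the other sites of $S$. It is then orthogonal to $\ker J_S(\gamma(t))$, and along $\gamma$ we have
\begin{equation}\label{eq:covector}
 \lambda^\top J_S=\xi^\top,\qquad \lambda=(J_SJ_S^\top)^{-1}J_S\,\xi .
\end{equation}
By \eqref{eq:pivot}, all entries of $J_S$, $\lambda$ and $Z$ along $\gamma$ lie in $\K(h)$.

\emph{Differentiation in one activation.} Apply $\partial=\partial/\partial h_{aj}$ to the first identity in \eqref{eq:covector}, and multiply on the right by $Z$. Since $J_SZ=0$, equation \eqref{eq:pivot} gives
\[
 0=(\partial\lambda)^\top J_SZ+\lambda^\top(\partial J_S)Z=\lambda^\top\Delta_aZ_\mu e_j .
\]
The last expression is analytic at $t=0$. Evaluating there, for all $a$, $j$ and $Z^0$, property (b) gives $\lambda(0)=0$. Hence $\xi=0$.

The projection of $\cL'$ to the pivot is therefore onto. The kernel of the same projection on $\ker J_Q(0)$ is $\ker J_U(0)$, which lies in $\cL'$. Thus $\cL'=\ker J_Q(0)$.
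\end{proof}

\section{The execution threshold and its costs}\label{sec:threshold}
\begin{theorem}[Exact threshold for sequential protected execution]\label{thm:main}
Fix an architecture and sites as in Section~\ref{sec:model}, and any partial or complete contract. For almost every parent, \eqref{eq:rank} holds, and there is $\beta_0>0$ such that the following statements hold for all $1\le s\le m$ and $0<\beta\le\beta_0$.
\begin{enumerate}[(i)]
\item If $N\ge sP$, every protected $s$-sequential path from $0$ is constant.
\item If $N<sP$, and either the contract is partial or $s\ge2$, then
\[
 \boxed{\cR_s(\beta)=\cF(\beta),\qquad \dim\cF(\beta)=mP-N.}
\]
\item If the contract is complete and $N<P$, then, with features evaluated at the parent,
\[
 \cR_1(\beta)=\{B:\|B\|^2<\beta,\ \ B_if_a^i=0\text{ for all $i$ and all }a\in\cT\}.
\]
This set has dimension $m(P-N)$, and all hidden states on $\cT$ are constant on it.
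\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{prop:test} and analyticity give \eqref{eq:rank} almost everywhere.

(i) Every $J_S(0)$ with $|S|=s$ is injective. On a small ball, $J_S$ stays close to $J_S(0)$. Integrating along segments gives a constant $C$ with
\begin{equation}\label{eq:frozen}
 \|B-B'\|\le C\|p(B)-p(B')\|
\end{equation}
whenever $B,B'$ lie in that ball and differ on at most $s$ sites. No protected stage can therefore leave $0$.

(ii) We first show that $\cL_s(0)=\ker Dp(0)$. This is immediate for $s=m$, so let $s<m$. For a partial contract take $\mu=m$, which is an MLP site. For a complete contract we have $m\ge3$, and we take an MLP site with $1<\mu<m$. Fix a pivoted set $Q$ containing $1,\mu,m$. For $i\notin Q$, form $Q_i$ from $Q$ by replacing $1$ with $i$ if $i<\mu$, and replacing $m$ with $i$ if $i>\mu$. Each $Q_i$ is pivoted.

The $s$ sites of $Q_i\setminus\{i\}$ lie in $Q$ and have a surjective Jacobian. So any value at site $i$ extends to a vector of $\ker J_{Q_i}(0)$. Subtracting such vectors from an element of $\ker Dp(0)$ leaves an element of $\ker J_Q(0)$. Proposition~\ref{prop:brackets} puts all these kernels in $\cL_s(0)$ for almost every parent.

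Finitely many fields and brackets span $\ker Dp(0)$, and they still span $\ker Dp$ near $0$. The fiber is a manifold there, and $\|B\|^2$ has a nondegenerate minimum on it at $0$. Thus $\cF(\beta)$ is a connected manifold for small $\beta$. The Chow--Rashevskii theorem joins any two of its points by integral arcs inside it. Each arc is a protected stage on $s$ sites.

(iii) Let $\mathbf x_j(B)\in\R^{Td}$ collect the states just after site $j$. The final states have the form $\Psi_j(\mathbf x_j,B_{j+1},\ldots,B_m)$. At $B=0$, the derivative of $\Psi_j$ in $\mathbf x_j$ is the identity if all later output matrices vanish. It is therefore invertible at almost every parent.

Let $B,B'$ lie in a small ball and differ only at site $i$. For $j<i$ their states $\mathbf x_j$ agree. For $j\ge i$ they have the same map $\Psi_j(\cdot,B_{j+1},\ldots,B_m)$, whose local inverse is uniformly Lipschitz. Hence
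\begin{equation}\label{eq:conserved}
 \|\mathbf x_j(B)-\mathbf x_j(B')\|\le C\|p(B)-p(B')\|\qquad(1\le j\le m).
\end{equation}
Protected stages in the ball consequently preserve every $\mathbf x_j$. By induction over the sites, all $\mathbf x_j$ retain their parent values exactly when every $B_if_a^i=0$. Conversely, such a write is reached by $m$ straight protected stages, along which the cost is nondecreasing. Finally, $\{B_i:B_if_a^i=0\text{ for all }a\}=\ker J_{\{i\}}(0)$ has dimension $P-N$.
\end{proof}

For whole MLP matrices and $T<n$, the theorem distinguishes two contracts that differ by one coordinate per position. Protecting all $d$ coordinates confines every small layerwise edit to the null-space form used in \cite{alphaedit}. Protecting $d-1$ coordinates makes the whole nearby fiber reachable. In particular, the latter contract conserves no local quantity that is nonconstant on the fiber.

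\begin{corollary}[Sequential reserve equals synchronous cost]\label{cor:reserve}
Take a partial contract with $N<sP$. Let $p'(B)\in\R^M$ be the change in further readouts of the same kind at positions outside $\cT$, where $M\le mP-N$. For almost every parent, every sufficiently small response $D$ is delivered by a protected $s$-sequential path. The infimum of the peak costs of such paths is
\[
 E(D)=\min\{\|B\|^2:p(B)=0,\ p'(B)=D\}=\langle D,G^{-1}D\rangle+O(\|D\|^3),
\]
where $G$ is the Gram operator of $Dp'(0)$ restricted to $\ker Dp(0)$, in the cost metric.
\end{corollary}
\begin{proof}
Apply \eqref{eq:rank} to the combined readouts. The map $(p,p')$ is a submersion at $0$, so for small $D$ the minimum exists and is below $\beta_0$. Theorem~\ref{thm:main}(ii) reaches a minimizer with peak cost below any $\beta\in(E(D),\beta_0]$. No path has a peak cost below its endpoint cost. The expansion is \cite[Theorem~4.1]{wang}.
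\end{proof}

\begin{corollary}[Stage count under a tolerance]\label{cor:tolerance}
At a parent as in Theorem~\ref{thm:main}, fix $\beta\le\beta_0$ and $B^*\in\cF(\beta)$. Let $K(\tau)$ be the least number of stages in an $s$-sequential path from $0$ to $B^*$ with peak cost below $\beta$ and $\|p\|\le\tau$ throughout. Assume $B^*\ne0$. As $\tau\downarrow0$,
\[
 K(\tau)=O(1)\ \text{ if }B^*\in\cR_s(\beta),\qquad K(\tau)=\Theta(1/\tau)\ \text{ otherwise.}
\]
\end{corollary}
\begin{proof}
The first assertion holds by definition. For the second, $B^*\ne0$ forces $N<mP$, so $\cF(\beta)$ is a connected manifold. Divide a smooth path in it from $0$ to $B^*$ into pieces whose length is a small multiple of $\tau$. Execute the displacement of each piece one site at a time. Since $p$ is Lipschitz on the ball, this gives $K(\tau)=O(1/\tau)$.

In case (i), equation \eqref{eq:frozen} bounds the displacement of one stage by $2C\tau$. In case (iii), some $\mathbf x_j(B^*)$ differs from $\mathbf x_j(0)$, and \eqref{eq:conserved} bounds its change in one stage by $2C\tau$. Both give $K(\tau)=\Omega(1/\tau)$.
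\end{proof}
Under a complete contract, the maximum per-position KL divergence on the ball lies between positive multiples of $\|p\|^2$ for almost every parent. A KL ceiling $\tau_{\rm KL}$, as used in \cite{wang}, therefore requires $\Theta(\tau_{\rm KL}^{-1/2})$ single-site stages for each such target that is not a null-space edit.

\section{Serialization at arbitrary budget}\label{sec:global}
A long synchronous path could cross a hypersurface on which the brackets degenerate. For wide layers we show that the degeneracy has codimension at least two, so a sequential path can pass around it.

\begin{theorem}[Global serialization in wide layers]\label{thm:global}
Let the sites be whole MLP output matrices, so that $r=n$, and suppose $n>|\overline\cT|+d$. Assume one of the following.
\begin{enumerate}[(a)]
\item The contract is partial, its readouts are linear with $k_a\le d-2$, and $s=1$.
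\item The contract is complete and $s=2$.
\end{enumerate}
For almost every parent, $\cF$ is a manifold with an open dense subset $\cF^\circ\ni0$ that has the following property. Every continuous path in $\cF$ with endpoints in $\cF^\circ$ is a uniform limit of protected $s$-sequential paths with the same endpoints.

Consequently, for every budget $\beta>0$, every continuous loss has the same infimum on $\cR_s(\beta)$ as on the synchronous set $\cR_m(\beta)$.
\end{theorem}
\begin{proof}
The frames are invertible almost everywhere, so we may use the matrices $W_i$ as coordinates. We first treat (a). By causality, the Jacobian of a sublayer is block triangular in the prefix order. Its diagonal block at $a$ has the form $I+WK_a$, where $K_a=\partial\phi_a/\partial x_a$. Diagonal blocks multiply under composition. Let $\delta_a^i$ be the derivative of the readout at $a$ with respect to the state at $a$ just after site $i$. Call the weights \emph{regular} if the following open conditions hold.
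\begin{enumerate}[(R1)]
\item The states on $\overline\cT$ are separated after every sublayer.
\item At each site and for each $a\in\cT$, the vectors $(\phi_b)_{b\in\overline\cT}$ and the $d$ columns of $K_a$ are linearly independent.
\item For each $a\in\cT$, the coranks of the diagonal blocks at $a$ of all sublayers after the first sum to at most one.
\item Every $\delta_a^i$ is onto.
\end{enumerate}

\emph{Brackets at regular weights.} By (R2), each site can give the states after it arbitrary velocities. Triangularity and (R4) then make each $J_{\{i\}}$ onto. Fix $i<m$. Suppose $\xi$ annihilates the site-$m$ components of the fields $Z=\Pi_{\{m\}}Z^0$ and of their brackets with the fields $X=\Pi_{\{i\}}X^0$. Then $\xi^\top=\lambda^\top J_{\{m\}}$ for some $\lambda=(\lambda_a)$. Differentiating $J_{\{m\}}Z=0$ along $X$ gives
\begin{equation}\label{eq:hessian}
 \lambda^\top D^2p[X,Z]=0\qquad(X\in\ker J_{\{i\}},\ Z\in\ker J_{\{m\}}).
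\end{equation}

Suppose $\lambda\ne0$, and let $a$ be a longest position with $\lambda_a\ne0$. Let $M$ be the product of the diagonal blocks at $a$ strictly between the two sites. Since $\dim\ker\delta_a^i\ge2$, condition (R3) gives $v\in\ker\delta_a^i$ with $Mv\ne0$. After site $i$, assign velocity $v$ at $a$ and zero at all positions that do not extend $a$. Use (R4) to choose velocities at the proper extensions of $a$, in order of length, so that all protected readouts are stationary. By (R2) these velocities come from some $X\in\ker J_{\{i\}}$.

Under $X$, the features at site $m$ satisfy $\dot\phi_a=K_aMv$, and $\dot\phi_b=0$ unless $a\preceq b$. By (R2), for any $y\in\R^d$ there is a matrix $Z$ with $Z\phi_b=0$ for all $b\in\overline\cT$ and $Z\dot\phi_a=y$. Then $Z\in\ker J_{\{m\}}$ and
\[
 D^2p[X,Z]=\sum_{b\succeq a}\Delta_bZ\dot\phi_b ,
\]
where $\Delta_b$ is the derivative of $p$ in the state at $b$ after site $m$. By the choice of $a$, we have $\lambda^\top\Delta_b=0$ for its proper extensions and $\lambda^\top\Delta_a=\lambda_a^\top\delta_a^m$. Equation \eqref{eq:hessian} gives $\lambda_a^\top\delta_a^my=0$ for all $y$, contradicting (R4).

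Thus $\xi=0$. As at the end of Proposition~\ref{prop:brackets}, the fields and brackets span $\ker J_{\{i,m\}}$. These kernels span $\ker Dp$ because $J_{\{m\}}$ is onto.

\emph{Codimension of irregular weights.} By Lemma~\ref{lem:states}, for almost every choice of embedding and first attention weights the states after that sublayer are separated. Fix such a choice. Order the remaining weights by execution, placing each output matrix after the internal weights of its sublayer. All sets below are definable. By the fiber dimension formula, we may bound codimension with the earlier weights fixed, and the bounds for successive groups of weights add.

At the first failure of (R1), an equation $x_a\pm x_b+W(\phi_a\pm\phi_b)=0$ holds with $x_a\pm x_b\ne0$. Here we include $a=b$ with the plus sign. The set of solutions $W$ is empty or has codimension $d\ge2$.

Given (R1), the matrix in (R2) has $n$ rows, each depending on its own neuron. By Lemma~\ref{lem:linear}, confining a row to a proper subspace has codimension at least one. If (R2) fails, the rank is at most $|\overline\cT|+d-1\le n-2$. Two rows then lie in the proper subspaces spanned by their predecessors, which has codimension at least two.

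For (R3), the equation $\det(I+WK_a)=0$ is a proper condition on $W$. So two singular sublayers have codimension at least two. Corank at least two in one sublayer requires $WK_a=-I$ on some plane. For a given plane this is impossible or imposes $2d$ conditions. The planes form a family of dimension $2d-4$, so the codimension is at least four.

Given (R3), we have $\delta_a^i=R_a\Wout M'$ with $\rank M'\ge d-1$. The restriction of $R_a\Wout$ to the range of $M'$ is an arbitrary linear map as $\Wout$ varies. Failure of (R4) has codimension at least $(d-1)-k_a+1\ge2$.

\emph{Passage to the fiber.} Let $\pi$ send the remaining weights to their nonwritable part together with the values of the protected readouts. Then $\cF$ is the fiber of $\pi$ through the parent. The critical values of $\pi$ are null by Sard's theorem. By the dimension formula, so are the values whose fiber meets the irregular set in dimension above $mP-N-2$. Since $\pi$ is a submersion almost everywhere, the preimages of these null sets are null. So for almost every parent, $\cF$ is a manifold whose irregular points form a closed definable subset of codimension at least two, not containing $0$. Let $\cF^\circ$ be its complement.

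In case (b), define regularity by (R1) and (R2) alone, and use the final states as readouts. The same argument applies, since \eqref{eq:rank} makes $\pi$ a submersion almost everywhere. On a noncritical fiber, the map from the states after site $m$ to the final states has a surjective derivative. Condition (R2) then makes $J_{\{m\}}$ onto. The fields of the pairs $\{i,m\}$ therefore span $\ker Dp$ on $\cF^\circ$.

\emph{Approximation of a path.} Cover successive pieces of the given path by connected open subsets of $\cF$ with small diameter. Removing a closed set of codimension at least two leaves each of them connected. Choose a regular point in each consecutive overlap, retaining the two endpoints. The Chow--Rashevskii theorem joins successive points inside the regular part of the corresponding set. Letting the diameters tend to zero proves uniform approximation.

Finally, a synchronous path with peak cost below $\beta$ can be extended slightly to end in $\cF^\circ$. Its close approximations also have peak cost below $\beta$. Hence $\cR_s(\beta)$ is dense in $\cR_m(\beta)$, which proves the assertion about losses.
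\end{proof}

\begin{remark}[Dimensions of the source realization]
The model in \cite[Section~13]{wang} has $d=3{,}584$ and $n=18{,}944$. Its two rank-four acquisition factors have $P=14{,}336$ each. With these dimensions and one protected margin per position, Theorem~\ref{thm:main} gives full local reachability through $14{,}335$ positions. At that size each factor has one protected direction, and alternating the two reaches a set of dimension $14{,}337$. For whole MLP matrices, Theorem~\ref{thm:global} applies through $15{,}359$ positions.
\end{remark}

\section{Synthesis}
In a generic Transformer, a parameter count decides whether protected sequential motion exists. With one exception, the smallest coalition that can move at all, of size $\lfloor N/P\rfloor+1$, can reproduce every nearby synchronous write. Under a partial contract with $N<P$, the cooperative directions of the linear chart are reached through the way one layer changes the features of another, and no detour to a singular gate is needed. The exception is complete protection with one site per stage. There the outputs locally determine the hidden states, and null-space editing is the only exact layerwise method.

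These are statements about reachability at almost all weights, and they do not certify a particular checkpoint. They give no lower bound on $\beta_0$ or on the size of the brackets, so the paths near the threshold may be very long. Whether global serialization extends from the wide regime to the whole range $N<sP$ remains open.

\end{document}
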